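# How much is lost by the two-step confidence band for convex median curves?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverting a multiscale sign-test yields a confidence set for a convex median function $f$. Its envelope $(\tilde L,\tilde U)$ is defined by a non-convex optimization problem, and Dümbgen (2007) replaced it with a wider, computable band $(\hat L,\hat U)$. We determine the resulting loss when $f''>0$. At a fixed point, $\hat U$ is *equal* to $\tilde U$ with probability tending to one, whereas $\tilde L-\hat L$ has order $n^{-16/25}$ up to logarithmic factors. A modification with the same order of running time reduces this gap to $O((\log n/n)^{4/5})$, and a polynomial-time algorithm returns $\tilde L$ itself with probability tending to one. At exceptional points, however, $\hat U-\tilde U$ is of the same order as the width of the band.

## 1. Introduction

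Let $x_1\le\dots\le x_n$ be fixed, and let $Y_1,\dots,Y_n$ be independent with medians $f(x_i)$, where $f$ is convex. Dümbgen [5] considers the set $\mathcal C$ of all convex functions whose residual signs pass a multiscale test. It contains $f$ with probability at least $1-\alpha$, and the narrowest band containing it is
$$\tilde L:=\inf\mathcal C,\qquad \tilde U:=\sup\mathcal C .$$
No efficient algorithm for this band is given in [5]. Instead, the two one-sided halves of the test are imposed one after the other, which gives bounds $\hat U\ge\tilde U$ and $\hat L\le \tilde L$. We ask what this relaxation loses, and whether the loss can be recovered.

The rates of $(\hat L,\hat U)$ are derived in [5]. Sign-based bands for isotonic curves are treated in [6, 7], and optimal bands in white noise models in [2, 4]. Closest to our question are Davies, Kovac and Meise [3]. Their confidence set is a convex polyhedron, so its envelope is found by linear programming, and they compare it numerically with faster bounds. We know of no earlier result on the size of $\hat U-\tilde U$ or $\tilde L-\hat L$ beyond the width of the band.

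Section 2 recalls the definitions. Section 3 introduces two sharper lower bounds, both valid for every sample size. Section 4 contains the main results and their proofs, and Section 5 gives some numerical constants.

## 2. Definition of the tests and the bands

Let $\underline{\rm sign}(x):=1\{x>0\}-1\{x\le0\}$ and $\psi(x):=(1-|x|)^+$. A *window* is a pair $w=(d,j)$ of integers with $1\le d\le (n+1)/2$ and $1\le j\le n$. Put
$$T_w(\boldsymbol\sigma):=\beta_d\sum_{i=1}^n\psi\Big(\frac{i-j}d\Big)\sigma_i,\qquad \beta_d^{-2}:=\frac{2d^2+1}{3d},\qquad \Gamma_d:=\Big(2\log\frac{en}{2d-1}\Big)^{1/2}.$$
Given a critical value $\kappa$, a function $g$ passes the *upper test* at $w$ if $T_w(\underline{\rm sign}(g(\mathbf x)-\mathbf Y))\le\Gamma_d+\kappa$. It passes the *lower test* at $w$ if the same holds for $\mathbf Y-g(\mathbf x)$. If no window is named, all windows are meant. Passing the upper test is inherited by smaller functions, and passing the lower test by larger ones.

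The set $\mathcal C$ consists of the convex functions passing both tests. We may take them to be real-valued, since infinite values at finitely many points can be replaced with finite ones of large modulus.

Let $\mathcal A$ be the set of straight lines passing the upper test. It is a finite union of closed polyhedra and is stable under downward shifts. Fix a point $t$. The band of [5, Section 3] is given by
$$\hat U=\sup\mathcal A,\qquad \hat L(t)=\inf\{z:\hat H_z\text{ passes the lower test}\},$$
where $\hat H_z$ is the largest convex function below $\hat U$ with $\hat H_z(t)\le z$.

## 3. Computation of sharper lower bounds

### 3.1. The bound $\check L$

Since $\mathcal A$ need not be convex, a line below $\hat U$ may fail the upper test. We therefore define
$$\check H_z:=\sup\{\lambda\in\mathcal A:\lambda(t)\le z\},\qquad \check L(t):=\inf\{z:\check H_z\text{ passes the lower test}\}.$$
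If a convex $g$ passes the upper test, so do its supporting lines. Hence $g(t)\le z$ implies $g\le\check H_z\le\hat H_z$, and
$$\hat L\le\check L\le\tilde L.\tag{1}$$

**Computational complexity.** We have $\check H_z(x_i)\ge Y_i$ if and only if
$$z\ge z_i:=\inf\{\lambda(t):\lambda\in\mathcal A,\ \lambda(x_i)=Y_i\}.$$
The number $z_i$ is determined by the extreme slopes of the lines in $\mathcal A$ through $(x_i,Y_i)$. These do not depend on $t$ and are found by testing $O(n)$ sign vectors for each $i$, in $O(n^4)$ steps altogether. After sorting the $z_i$, the routine of [5, Section 3.3] yields $\check L(t)$ in $O(n^2)$ steps. So $(\check L,\hat U)$ is obtained at all design points in $O(n^4)$ steps, like $(\hat L,\hat U)$.

### 3.2. The bound $L^*$

Given $z$, call $i$ *undecided* if $Y_i\le\check H_z(x_i)$ and some convex $g$ with $g(x_i)\le Y_i$ and $g\le\check H_z$ on $\{t,x_1,\dots,x_n\}$ passes the lower test. This is checked by testing one greatest convex minorant. For every other $i$, the sign of $g(x_i)-Y_i$ is known for all $g\in\mathcal C$ with $g(t)\le z$.

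Let $I=[x_k,x_l]$ contain $t$ and $m$ undecided points. List all residual patterns in $\{-1,0,1\}^n$ which have the known signs in $I$ and are induced by a straight line on each side of $I$. There are $O(3^mn^4)$ of them. Keep those which pass the upper test everywhere and the lower test at all windows supported in $I$. For each of them, minimize $g(t)$ over the convex $g$ which obey the pattern with weak inequalities. This is a linear program. Let $L(z,I)$ be the minimum of $z$ and all the resulting values.

If $\mathcal C_I$ denotes the set of convex functions passing the tests just named, then
$$\min\Big(z,\inf_{g\in\mathcal C_I}g(t)\Big)\le L(z,I)\le\tilde L(t).\tag{2}$$
The first inequality is clear. For the second, take $g\in\mathcal C$ with $g(t)\le z$ and continue it outside $I$ by supporting lines. The new function has one of the retained patterns.

Now fix $c_o>0$. Let $L^*(t)$ be the maximum of $\check L(t)$ and all $L(z,I)$ such that $m\le c_o\log n$ and $z=\check L(t)+2^{-k}$ for an integer $0\le k\le\log_2n$. If $\check L(t)$ is infinite, put $L^*(t):=\check L(t)$. For any data set, $L^*(t)$ is computed in polynomial time, and $\check L\le L^*\le\tilde L$. In particular, $(L^*,\hat U)$ has simultaneous coverage probability at least $1-\alpha$.

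## 4. Asymptotic properties

We make the following assumptions.

(A1) $x_i=(i-1/2)/n$, and $f$ has a continuous and strictly positive second derivative on $[0,1]$.

(A2) The errors $e_i=Y_i-f(x_i)$ have a common distribution function $F$ with $F(0)=1/2$. Near zero, $F$ has a Lipschitz continuous derivative, and $p:=F'(0)>0$.

(A3) $0<\liminf\kappa\le\limsup\kappa<\infty$.

The critical values of [5] satisfy (A3) for every $\alpha\le0.15$. Indeed, the null distribution of the test statistic is tight [5, Section 2], and the largest centered window alone contributes asymptotically $|\mathcal N(0,1)|-\sqrt2$.

We write $\rho_n:=\log(n)/n$, and "w.h.p." means with probability tending to one. The letters $C,c$ denote positive constants which may change from line to line.

**Theorem 1.** *Suppose that (A1–A3) hold, and fix $t\in(0,1)$. If $c_o$ exceeds a universal constant, then w.h.p.*

*(a)* $\hat U(t)=\tilde U(t)$ *and* $L^*(t)=\tilde L(t)$;

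*(b)* $\tilde L(t)-\check L(t)\le C\rho_n^{4/5}$;

*(c)* $\rho_n^{16/25}(\log n)^{-4}\le\tilde L(t)-\hat L(t)\le C\rho_n^{16/25}$.

By Fubini's theorem, the equalities in (a) hold on $(0,1)$ outside a set of measure $o_p(1)$. This set cannot be dispensed with.

**Theorem 2.** *Suppose that (A1–A3) hold, and let $0<t'<t''<1$. Then w.h.p. $\mathcal C\neq\emptyset$ and*
$$\sup_{[t',t'']}(\hat U-\tilde U)\ge c\rho_n^{2/5}.$$

The gap in (c) is essentially the distance between a random function of the slope and its concave majorant. The theorem of Kiefer and Wolfowitz [8] would suggest the exponent $2/3$. Here, however, the trend of this function is the Legendre transform of a process resembling integrated Brownian motion, as in the work of Sinai [12] and Molchan [10]. At a typical slope it bends cubically, not quadratically. With $\tau\asymp\rho_n^{2/5}$, balancing $v^3$ against fluctuations $(\tau v)^{1/2}$ gives $\tau^{3/5}$ relative to the width $\rho_n^{2/5}$.

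### Proof of Theorem 1, step I: extending lines to members of $\mathcal C$

**Local coordinates.** Let $h_0:=(6/5)^{1/2}$, $\theta:=\frac45h_0^{1/2}=0.8373\ldots$ and $\gamma^2:=\frac25\log n$. Define $\delta,\epsilon,N,M$ by
$$\epsilon=f''(t)\delta^2/2,\qquad N=n\delta,\qquad M=2pN\epsilon,\qquad \theta M=\gamma(2N/3)^{1/2}.$$
Then
$$\delta\asymp\rho_n^{1/5},\qquad \tau:=\log(n)/M\asymp\epsilon\asymp\rho_n^{2/5},\qquad \sigma:=N^{1/2}/M\asymp(\log n)^{-1/2}.$$
We apply the map
$$(x,y)\mapsto\big((x-t)/\delta,\ (y-f(t)-f'(t)(x-t))/\epsilon\big)$$
to the data and to all graphs. This affects neither convexity nor the tests. The data become $(u_i,y_i)$, the three lower bounds at $t$ become $\hat z\le\check z\le\tilde z$, and $f$ becomes a function $q_n$ which converges in $C^1(J)$ to $q(u):=u^2$, where $J:=[-7,7]$.

A window is now written $w=(s,h):=(u_j,d/N)$. Real pairs $w$ are rounded to this grid when a test is applied. Put
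$$\psi_w(u):=\psi((u-s)/h),\qquad K_w(D):=h^{-1/2}\int\psi_wD .$$

**Two extremal profiles.** For $r\in[1.63,1.64]$, the function $h^{1/2}(r^2-1-2rh/3+h^2/6)$ has the unique maximizer
$$h_1=\tfrac65\big(r-((r^2+5)/6)^{1/2}\big)\in(0.60,0.61)$$
in $(0,1]$. The maximum increases with $r$ from $0.824\ldots$ to $0.847\ldots$. We fix the value $r\approx1.6356$ for which it equals $\theta$, and define
$$D_1(u):=\begin{cases}1-u^2,&|u|\le5/4,\\-((2-|u|)^+)^2,&|u|\ge5/4,\end{cases}\qquad D_2(u):=\begin{cases}1-(|u|-r)^2,&|u|\le r,\\D_1(|u|-r),&|u|\ge r.\end{cases}$$

**Lemma 1.** *On $\mathbb R\times(0,\infty)$, the functions $K_w(D_1)$, $K_w(D_2)$ and $K_w(-D_2)$ have maximum $\theta$, attained only at $(0,h_0)$, $(\pm r,h_0)$ and $(0,h_1)$, respectively. Outside any neighborhood of these points their suprema are less than $\theta$. Moreover, $K_w(-D_1)<1/2$.*

*Proof.* All four functions are continuous and vanish as $w$ leaves compact sets, so the second claim follows from the first. We may assume $s\ge0$. Write
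$$K_w(D)=h^{-3/2}\int_0^hD[s,y]\,dy,\qquad D[s,y]:=\int_{s-y}^{s+y}D .$$
The function $D_1$ has a positive bump of mass $4/3$ between two dips of mass $5/24$ and depth $9/16$. Thus $K_w(-D_1)\le\min(9h^{1/2}/16,\,5h^{-1/2}/12)<1/2$. The function $D_2$ has two such bumps, two such outer dips, and a central dip on $[1-r,r-1]$ of mass $\frac23(r-1)^2(r+2)\in(0.96,1)$.

For $y\le5/4$ and $s\le y+1$ we have $D_1(y+s)\le D_1(y-s)$. This is obvious unless $y+s>5/4$ and $y-s>1$, and then it follows from $(3/4-s)^2\ge(5/4-s)^2-1$. For larger $s$, $D_1[s,y]\le0$. Hence $D_1[s,y]\le D_1[0,y]$ for $y\le 5/4$.

Next, $D_2\le D_1(\cdot-r)$ on $[1-r,\infty)$, while $D_2[s,y]\le\min(2y-2.2,\,7/4)$ if the interval meets both bumps. So for $D=D_1,D_2$, the integral $D[s,y]$ is at most $2y-2y^3/3$ if $y\le5/4$, at most $4/3$ if $y\le7/4$, and at most $7/4$ always. Therefore
$$K_w(D)\le\begin{cases}h^{1/2}(1-h^2/6)\le\theta,&h\le5/4,\\ h^{-3/2}(4h/3-1/2)<0.835,&5/4\le h\le7/4,\\ h^{-3/2}(7h/4-59/48)<0.81,&h\ge7/4.\end{cases}$$
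The value $\theta$ is attained precisely when $h=h_0$ and $D(s)=1$.

Finally let $D=-D_2$ and $y\le1$. If $s\le y+r-1$, then $|r-y-s|\le r-|y-s|$, so $D(y+s)\le D(y-s)$. Otherwise $D[s,y]\le\min(9y/8,5/24)$, whereas $D[0,y]\ge\min(9y/5,0.7)$. Thus for $h\le1$,
$$K_w(D)\le K_{0,h}(D)=h^{1/2}(r^2-1-2rh/3+h^2/6),$$
strictly unless $s=0$. For $h\ge1$, the bounds $D[s,y]\le1$ and $K_{0,1}(D)<0.8$ give $K_w(D)\le h^{-3/2}(h-0.2)\le0.8$. □

**A background function.** The true function is rejected with probability about $\alpha$, so we first correct it. Call $w$ *critical* if its support meets $J$ and $(\log n)^{-2}\le h\le(\log n)^2$.

**Lemma 2.** *W.h.p. there is a convex function $q^\circ$, with $|q^\circ-q_n|\le n^{-1/20}$ at all design points and $q^\circ=q+o(1)$ in $C^1(J)$, such that every $g$ with $|g-q^\circ|\le3\cdot1_J$ passes both tests at all non-critical windows.*

*Proof.* Let $\xi_i:=\underline{\rm sign}(e_i)$ and $T_w=\langle\mathbf v_w,\cdot\rangle$. Then $\|\mathbf v_w\|\le1$, and $\|\mathbf v_w-\mathbf v_{w'}\|\le C(|d-d'|+|j-j'|)/d$ if $d\le d'\le2d$. Let $\eta:=\liminf\kappa/2$, and let $P$ be any orthogonal projection.

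With $m:=\log(en/2^l)$, split the windows with $2^l\le d<2^{l+1}$ into $O(m^4e^m)$ squares of side $2^lm^{-2}$. Apply Hoeffding's inequality at one point of each square, and the chaining bound for subgaussian processes [13, Section 2.2] within it. The probability that $|\langle\mathbf v_w,P\boldsymbol\xi\rangle|>\Gamma_d+\eta$ for one of these windows is then at most
$$Cm^4\big(e^{-\eta\sqrt m/2}+e^{m-c\eta^2m^4}\big).$$
This is summable over $l$. So the windows with $d\le\omega n$ contribute arbitrarily little for small $\omega>0$, uniformly in $n$ and $P$.

Now let $P$ project onto the orthogonal complement of the polynomials in $\mathbf x$ of degree at most $k$. For $d>\omega n$, the vectors $n^{1/2}\mathbf v_w$ are uniformly Lipschitz functions of $x_i$. Hence $\max_{d>\omega n}\|P\mathbf v_w\|\to0$ as $k\to\infty$, uniformly in $n$, and chaining applies again. Thus for large fixed $k$, with probability arbitrarily close to one, $|\langle\mathbf v_w,P\boldsymbol\xi\rangle|\le\Gamma_d+\eta$ for all $w$.

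Let $\phi$ be the polynomial with $2p\phi(\mathbf x)=\boldsymbol\xi-P\boldsymbol\xi$. Its coefficients are $O_p(n^{-1/2})$, so $f+\phi$ is convex on $[0,1]$ w.h.p. Let $q^\circ$ be its local version, continued linearly.

For a deterministic $g$ with $|g-q_n|\le4$, the variable $\chi_i:=\underline{\rm sign}(g(u_i)-y_i)+\xi_i$ is nonzero with probability $O(\epsilon)$ and has mean $2p\epsilon(g-q_n)(u_i)+O(\epsilon^2)$. For $d\ge(\log n)/2$ and $|\ell|=(\log n)^{5/4}$, therefore,
$$\log\mathbb E\exp\big(\ell\langle\mathbf v_w,\boldsymbol\chi-\mathbb E\boldsymbol\chi\rangle\big)\le C\epsilon\ell^2\exp\big(C(\log n)^{3/4}\big)\to0 .$$
This permits a union bound over all such windows and over polynomially many polynomials which bracket $\phi$ within $1/n$. For $g=q^\circ\pm3\cdot1_J$ we obtain, uniformly,
$$T_w(\underline{\rm sign}(g(\mathbf u)-\mathbf y))=-\langle\mathbf v_w,P\boldsymbol\xi\rangle\pm6p\epsilon\langle\mathbf v_w,1_J(\mathbf u)\rangle+o_p(1),$$
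and the negative of this expansion for the lower test. For non-critical $w$, the middle term is zero or $O(\gamma\min(h,1/h)^{1/2})=o(1)$. Windows with $d<(\log n)/2$ never reject, because $(2d-1)^{1/2}<\Gamma_d$. Monotonicity of the tests completes the proof, as $k$ may be arbitrarily large. □

Let $\mathcal D$ consist of the functions which vanish outside $J$ and have supremum norm and Lipschitz constant at most $200$ on $J$. Uniformly in critical $w$ and $D\in\mathcal D$,
$$\frac{T_w\big(\underline{\rm sign}(\pm((q^\circ+D)(\mathbf u)-\mathbf y))\big)}{\Gamma_d+\kappa}=\pm\frac{K_w(D)}\theta+o_p(1).\tag{3}$$
Indeed, by monotonicity and compactness of $\mathcal D$ it suffices to treat a fixed $D$, with $q_n+n^{-1/20}$ or $q_n-n^{-1/20}$ in place of $q^\circ$. The numerator then has mean $\pm\gamma K_w(D)/\theta+o(\gamma)$. Its maximal fluctuation is $O_p((\log\log n)^{1/2})$ by chaining, and the denominator is $\gamma(1+o(1))$.

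**The extension.** Define
$$\lambda_s(u):=1+2su-s^2,\qquad z_0:=1-r^2,\qquad V_0:=\max(\lambda_r,\lambda_{-r})=z_0+2r|u|.$$
Let $\mathcal W_s$ and $\mathcal V$ be the closed squares of side $0.02$ centered at $(s,h_0)$ and $(0,h_1)$. Windows in $\mathcal W_r$ are supported in $[0.51,2.76]$, and those in $\mathcal V$ in $[-0.63,0.63]$.

**Lemma 3.** *There is an $\eta_0>0$ such that w.h.p. the following holds.*

*(i) Let $|s|\le4$, and let a line $\lambda$ with $|\lambda-\lambda_s|\le\eta_0$ on $J$ pass the upper test on $\mathcal W_s$. Then some $g\in\mathcal C$ equals $\lambda$ on $[s-1.2,s+1.2]$. In particular $\lambda\in\mathcal A$.*

*(ii) Let a convex $G$ with $|G-V_0|\le\eta_0$ on $J$ pass the upper test on $\mathcal W_r\cup\mathcal W_{-r}$. Then some convex $g$ equals $G$ on $[-2.8,2.8]$, passes the upper test, and passes the lower test outside $\mathcal V$.*

*Proof.* For (ii), let $g:=q^\circ$ on $\{|u|\ge r+2\}$. In between, let $g$ be the maximum of $G$ and the tangents to $q^\circ$ at $\pm(r+2)$. Applied to $(V_0,q)$, this recipe gives $q+D_2$. So for small $\eta_0$ the function $g$ is convex, equals $G$ on $[-2.8,2.8]$, and satisfies $|g-q^\circ-D_2|\le2\eta_01_J$. Lemma 2 covers the non-critical windows. Lemma 1 and (3) cover the required critical ones, except for the upper test on $\mathcal W_{\pm r}$, where $g=G$.

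For (i), use the tangents at $s\pm2$ and the profile $D_1(\cdot-s)$. □

*Proof of part (a) for $\hat U$.* Let $a(\nu)$ be the largest intercept of a line in $\mathcal A$ with slope $\nu$. It is continuous in $\nu$. For small fixed $\eta>0$, Lemma 3(i) and (3) show that w.h.p. $\lambda_s-\eta\in\mathcal A$ and $\lambda_s+\eta\notin\mathcal A$ for all $|s|\le4$. Hence
$$a(\nu)=1-\nu^2/4+o_p(1)\quad\text{uniformly on }[-8,8].\tag{4}$$
A line $\lambda$ with slope at least $8$ and $\lambda(2)\ge4$ dominates $\lambda_4+3$ on $[2,\infty)$, so it fails at $(4,h_0)$. Thus every $\lambda\in\mathcal A$ with such a slope satisfies
$$\lambda(u)<8u-12\quad\text{for }u\le2,\tag{5}$$
and symmetrically for negative slopes. Consequently $\hat U=q+1+o_p(1)$ on $[-2,2]$, and a line in $\mathcal A$ attaining $\hat U(0)$ equals $\lambda_0+o_p(1)$ on $J$. By Lemma 3(i) it agrees near zero with a member of $\mathcal C$. □

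### Proof of Theorem 1, step II: the bounds $\check L$ and $L^*$

Let $\mathcal F$ consist of $q_n$ and all continuous, piecewise linear functions $J\to[-100,100]$ with knots in $\{0,\pm\frac12,\pm1\}$. We write $\|\cdot\|$ for the supremum norm on $J$. For real $w\in[-3,3]\times[\frac12,2]$ put
$$Z_w(G):=\frac1M\sum_i\psi_w(u_i)\,\underline{\rm sign}(G(u_i)-y_i),$$
$$R_w(G):=\frac1h\Big(Z_w(G)-Z_w(q_n)-\int\psi_w(G-q_n)\Big).$$

**Lemma 4.** *There is a universal $C_0$ such that w.h.p., for all these windows and all $G,G'\in\mathcal F$, the graph of $G$ contains at most $C_0\log n$ data points, and*
$$|R_w(G)-R_w(G')|\le C_0\big((\tau\|G-G'\|)^{1/2}+\tau\big),\tag{6}$$
$$|R_w(G)-R_{w'}(G)|\le C\big(\tau^{1/2}|w-w'|+\tau\big),\tag{7}$$
$$|Z_{s+x,h}(G)-2Z_{s,h}(G)+Z_{s-x,h}(G)|\le C(|x|^{3/2}+\tau).\tag{8}$$

*Proof.* First restrict all parameters to grids of mesh $1/n$, which have polynomial size. The sum $M(Z_w(G)-Z_w(G'))$ has bounded independent terms and variance at most $20M\|G-G'\|$. Its mean is
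$$M\Big(\int\psi_w(G-G')+O(\epsilon\|G-G'\|+1/N)\Big).$$
The $O$-term is negligible compared with the right side of (6), so Bernstein's inequality gives (6). The same argument with $G'=q_n$ and the weights $\psi_w/h-\psi_{w'}/h'$ gives (7).

In (8) there are $O(N|x|+1)$ nonzero weights, each of size $O(|x|)$. The mean is therefore $O(x^2+\tau)$, and Hoeffding's inequality bounds the fluctuation by $C(\sigma(|x|^3\log n)^{1/2}+\tau)$.

Finally, by Bernstein's inequality each of the polynomially many brackets of width $2/n$ contains $O(\log n)$ data points, with a universal constant. Also, $Z_w$ has Lipschitz constant $O(N/M)$ in $w$. So leaving the grids costs at most a universal multiple of $\tau$. □

In particular $|R_w|\le C\tau^{1/2}$, and the analogue of $Z_w$ for the lower test is $-Z_w+O(\tau)$. In the rest of this step, all constants depend on $C_0$ only.

For $\boldsymbol\nu=(\nu_+,\nu_-)$ let $V_{z,\boldsymbol\nu}(u):=z+\nu_+u^++\nu_-u^-$. Let $b(\boldsymbol\nu)$ be the smallest $z$ for which $V_{z,\boldsymbol\nu}$ passes the lower test on $\mathcal V$. The function $b$ is continuous and non-increasing, and $b(2r,2r)=z_0+o_p(1)$ by (3).

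Let $\mathcal S$ be a sufficiently small fixed interval centered at $2r$. For $\nu\le\nu'$ in $\mathcal S$ and $\boldsymbol\nu\le\boldsymbol\nu'$ in $\mathcal S^2$,
$$\tfrac32(\nu'-\nu)-C\tau\le a(\pm\nu)-a(\pm\nu')\le2(\nu'-\nu)+C\tau,\tag{9}$$
$$\tfrac1{12}|\boldsymbol\nu'-\boldsymbol\nu|_1-C\tau\le b(\boldsymbol\nu)-b(\boldsymbol\nu')\le\tfrac18|\boldsymbol\nu'-\boldsymbol\nu|_1+C\tau.\tag{10}$$
To see this, take the line $a(\nu)+\nu u$, raise its slope by $x=\nu'-\nu$ and lower its intercept by $2x+C\tau$. On $\mathcal W_r$ we have $s\in[1.62,1.65]$, so by (6) the quantity $Z_w/h$ changes by at most
$$-0.35x-C\tau+C_0\big((\tau(9x+C\tau))^{1/2}+\tau\big),$$
which is negative for large $C$. The new line is in $\mathcal A$ by Lemma 3(i). Starting from the slope $\nu'$ gives the other half of (9). The proof of (10) is the same, because $h^{-1}\int\psi_wu^\pm\,du\in[0.088,0.114]$ on $\mathcal V$.

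For $z\in[-2,-1]$ define
$$\check\nu_\pm(z):=\max\{\nu:a(\pm\nu)\ge z\}\ \le\ \hat\nu_\pm(z):=\inf_{u>0}\frac{\hat U(\pm u)-z}{u} .$$
By step I, all four equal $2(1-z)^{1/2}+o_p(1)$ uniformly, and the infimum is attained at $(1-z)^{1/2}+o_p(1)$. Hence $\hat H_z=V_{z,\hat{\boldsymbol\nu}(z)}$ on $[-\frac54,\frac54]$. Also $a(\pm\check\nu_\pm(z))=z$.

From now on $z$ lies in a small fixed neighborhood of $z_0$. Put $\varphi(z):=z-b(\check{\boldsymbol\nu}(z))$. Lemma 3(ii), applied to $V_{z,\check{\boldsymbol\nu}(z)}$, shows that
$$\varphi(z)\ge0\quad\text{implies}\quad\tilde z\le z.\tag{11}$$
For small fixed $\eta>0$, (10) shows that $\varphi(z_0+\eta)>0$ and that $\hat H_{z_0-\eta}$ fails on $\mathcal V$. Thus $\hat z$, $\check z$ and $\tilde z$ all equal $z_0+o_p(1)$.

*Proof of part (b).* We claim that
$$\check H_z\le V_{z,\check{\boldsymbol\nu}(z)}+C\tau\quad\text{on }[-\tfrac54,\tfrac54].\tag{12}$$
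For $u\ge0$, only lines with slope $\nu>\check\nu_+(z)$ matter. For them the claim follows from (9) if $\nu\in\mathcal S$, from (4) if $\max\mathcal S<\nu\le8$, and from (5) otherwise. The case $u\le0$ is symmetric.

By (12), $\varphi(z)\ge-C\tau$ for $z>\check z$. By (9) and (10), for $z\le z'$,
$$\tfrac56(z'-z)-C\tau\le\varphi(z')-\varphi(z)\le z'-z.\tag{13}$$
Together with (11) this yields $\tilde z-\check z\le C\tau$ and $|\varphi(\tilde z)|\le C\tau$. Since $\epsilon\tau\asymp\rho_n^{4/5}$, part (b) follows. □

*Proof of part (a) for $L^*$.* One of the levels $z$ used in Section 3.2 satisfies $\tilde z\le z\le\tilde z+C\tau$, and then $\varphi(z)\le C\tau$. Let $V$ be the right side of (12) at this level. Then $V-C_1\tau$ fails the lower test at some $w\in\mathcal V$, for a suitable $C_1$. Put $\Lambda(u):=\min(u,1-u)^+$. By (6), both functions $V-C_2\tau\Lambda(\pm\,\cdot)$ fail at $w$ as well, if $C_2$ is large.

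Suppose that a convex $g$ satisfies $g\le V$ on $[-1,1]$ and passes the lower test on $\mathcal V$. On $[0,1]$, the function $V-g$ is concave and nonnegative, hence at least $\Lambda\max_{[0,1]}(V-g)$. The same holds on $[-1,0]$ after reflection. Therefore
$$V-C_2\tau\le g\le V\quad\text{on }[-1,1].$$
In particular, all undecided points in $[-1,1]$ lie in this strip. By (6) with $w=(0,2)$, there are at most $C\log n$ of them. So for $c_o\ge C$, the algorithm examines the interval $I$ spanned by the design points in $[-1,1]$.

If some $g\in\mathcal C_I$ had $g(0)<\tilde z$, it would satisfy $g\le\check H_z$ and thus lie in the strip. Continue it outside $[-\frac34,\frac34]$ by supporting lines. The result passes the upper test, passes the lower test on $\mathcal V$, and equals $V_0+o_p(1)$ on $J$. Lemma 3(ii) would then give a member of $\mathcal C$ with the value $g(0)$ at zero, a contradiction. Now (2) gives $L(z,I)=\tilde z$. □

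### Proof of Theorem 1, step III: the upper bound in (c)

Lemma 3(ii) with $G=V_0-\eta_0$ yields a function below $\hat H_z$, for $z\ge z_0-\eta_0$, which passes the lower test outside $\mathcal V$. So near $z_0$, the function $\hat H_z$ passes the lower test if and only if $z\ge b(\hat{\boldsymbol\nu}(z))$. By continuity, $\hat z=b(\hat{\boldsymbol\nu})$, where $\hat{\boldsymbol\nu}:=\hat{\boldsymbol\nu}(\hat z)$. Define
$$\Delta_\pm:=\hat z-a(\pm\hat\nu_\pm)\ge0,\qquad\Delta:=\Delta_++\Delta_- .$$
With $x:=\tilde z-\hat z$ we have $a(\pm\check\nu_\pm(\tilde z))-a(\pm\hat\nu_\pm)=x+\Delta_\pm$ and $b(\check{\boldsymbol\nu}(\tilde z))-b(\hat{\boldsymbol\nu})=x+O(\tau)$. By (9) and (10), $x$ lies between $(2x+\Delta)/24$ and $(2x+\Delta)/12$ up to $O(\tau)$. That is,
$$\Delta/22-C\tau\le\tilde z-\hat z\le\Delta/10+C\tau.\tag{14}$$

Let $\vartheta(h):=(\Gamma_d+\kappa)/(M\beta_d)$ with real $d=Nh$, and
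$$X_w(G):=(Z_w(G)-\vartheta(h))/h .$$
The upper test at $w$ reads $X_w\le0$. Rounding $w$ changes $X_w$ by $O(\tau)$ only.

Consider the line $\lambda(u):=a(\hat\nu_+)+\hat\nu_+u$. By Lemma 3(i), $\lambda+\tau$ fails at some $(s,h)\in\mathcal W_r$, so $X_{s,h}(\lambda)\ge-C\tau$ by (6). Let $x\in[-1,1]$ now be a multiple of $1/N$. Since $X_{s-x,h}(\lambda)\le0$, inequality (8) gives
$$X_{s+x,h}(\lambda)\ge-C(|x|^{3/2}+\tau).$$
Let $\lambda'=\lambda+m+v(\cdot-s)\in\mathcal A$ attain $\hat U(s)$. Then $m\ge\Delta_+$, because $\lambda+\Delta_+\le\hat U$, and $m,|v|\le1$ by step I. By (6),
$$0\ge X_{s+x,h}(\lambda')\ge m+vx-C\big(|x|^{3/2}+(\tau(m+|v|))^{1/2}+\tau\big).$$
Choose $x$ nearest to $c_1v|v|$ with a small constant $c_1>0$. Then
$$m\le-c|v|^3+C(\tau|v|)^{1/2}+C\tau\le C\tau^{3/5}.$$
The same bound holds for $\Delta_-$. Since $\epsilon\tau^{3/5}\asymp\rho_n^{16/25}$, (14) gives the assertion. □

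### Proof of Theorem 1, step IV: the lower bound in (c)

We first locate $\hat\nu_+$ by means of the signs $\boldsymbol\xi$. Then we use the randomness remaining in the errors.

**Locating the slope.** By the theorem of Komlós, Major and Tusnády [9], an enlarged probability space carries a Brownian motion $W$ on $J$ such that w.h.p.
$$\sum_{-7\le u_i\le u}\xi_i=N^{1/2}(W(u)-W(-7))+O(\log n)\quad\text{for all }u\in J.$$
We take $W$ conditionally independent of the data, given $\boldsymbol\xi$. Summation by parts gives, for lines $\lambda\in\mathcal F$,
$$X_w(\lambda)=\lambda(s)-\Phi(w)+R_w(\lambda)+O(\tau),\tag{15}$$
where $\Phi(w):=h^{-1}\big(\int\psi_wq_n+\sigma\int\psi_w\,dW+\vartheta(h)\big)$. For arbitrary real slopes define
$$A_\pm(\nu):=\min_{w\in\mathcal W_{\pm r}}(\Phi(w)-\nu|s|),$$
$$B(\boldsymbol\nu):=\max_{w\in\mathcal V}\frac1h\Big(\int\psi_w(q_n-V_{0,\boldsymbol\nu})+\sigma\int\psi_w\,dW-\vartheta(h)\Big).$$
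By Lemmas 3(i) and 4, $a(\pm\nu)=A_\pm(\nu)+O(\tau^{1/2})$ on $\mathcal S$ and $b=B+O(\tau^{1/2})$ on $\mathcal S^2$.

The slopes of $A_\pm$ lie in $[-2,-\frac32]$, and the partial slopes of $B$ in $[-\frac18,-\frac1{12}]$. So $z\mapsto B(A_+^{-1}(z),A_-^{-1}(z))$ is increasing with Lipschitz constant $1/6$. Let $z^*$ be its fixed point and $\nu^*:=A_+^{-1}(z^*)$. By step III, $(\hat z,\hat{\boldsymbol\nu})$ solves the equations $z=A_\pm(\nu_\pm)=B(\boldsymbol\nu)$ up to $O(\tau^{1/2})$. Hence
$$|\hat z-z^*|+|\hat\nu_+-\nu^*|=O(\tau^{1/2}).$$

The next lemma rests on an isolation argument, in the spirit of the winner-gap bounds of Beier and Vöcking [1].

**Lemma 5.** *Let $w^*=(s^*,h^*)$ be the lexicographically first minimizer of $\Psi(w):=\Phi(w)-\nu^*s$ on $\mathcal W_r$. W.h.p.,*
$$\Psi(w)-\Psi(w^*)\ge|w-w^*|^{3/2}(\log n)^{-5}-1/n\quad\text{for all }w\in\mathcal W_r.\tag{16}$$

*Proof.* First replace $\nu^*$ with a fixed number $\nu$. Let $\pi(w)$ stand for $s$ or $s+h$, and let $\omega\in[1/n,1/10]$ be a power of two. Cover $\pi(\mathcal W_r)$ with adjacent intervals $Q$ of length $\omega$, and let $3Q$ be the concentric interval of length $3\omega$. Let $E_Q$ be the event that $\pi(w^*)\in Q$ and that some $w$ with $\pi(w)\notin3Q$ satisfies $\Psi(w)\le\Psi(w^*)+\omega^{3/2}(\log n)^{-4}$.

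Take a smooth $\phi$ with $1_Q\le\phi\le1_{3Q}$ and $\|\phi''\|_2\asymp\omega^{-3/2}$. Then
$$\int\psi_w\phi''=h^{-1}\big(\phi(s+h)-2\phi(s)+\phi(s-h)\big),$$
and only the term evaluated at $\pi(w)$ can be nonzero. Splitting off the standard Gaussian variable $\zeta:=\pm\int\phi''dW/\|\phi''\|_2$, with a suitable sign, we get $\Psi=\Psi_o-\zeta k$. Here $\Psi_o$ is independent of $\zeta$, while $k\ge c\sigma\omega^{3/2}$ on $\{\pi\in Q\}$ and $k=0$ on $\{\pi\notin3Q\}$.

We may assume that both sets are nonempty. Given $\Psi_o$, there is a unique value $\zeta_0$ of $\zeta$ at which the infima of $\Psi$ over them agree. The event $E_Q$ implies $|\zeta-\zeta_0|\le(\log n)^{-3}$, whereas $\zeta>\zeta_0$ implies $\pi(w^*)\in3Q$. The Gaussian hazard rate is $O(\log n)$ on $(-\infty,\log n]$. Distinguishing whether $\zeta_0\le\log n$ or not, we obtain
$$\mathbb P(E_Q)\le C(\log n)^{-2}\,\mathbb P(\pi(w^*)\in3Q)+n^{-2}.$$
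The sum over $Q$, $\omega$ and $\pi$ is $O(1/\log n)$. If no $E_Q$ occurs, then (16) holds, because $|\pi(w)-\pi(w^*)|\ge|w-w^*|/3$ for one choice of $\pi$.

So the set $\mathcal B$ of all $\nu\in\mathcal S$ violating (16) has expected measure $O(1/\log n)$. Now split off $\zeta:=W(\frac12)-W(-\frac12)$ and condition on the independent remainder of $W$. This fixes $A_\pm$ and $\mathcal B$, since the supports of the windows in $\mathcal W_{\pm r}$ avoid $[-\frac12,\frac12]$. As functions of $\zeta$, both $B$ and $z^*$ increase at rate at least $\sigma/2$, so $\nu^*$ decreases at rate at least $\sigma/4$. Its conditional density is thus at most $4/\sigma$, and $\mathbb P(\nu^*\in\mathcal B)=O((\log n)^{-1/2})$. Finally, $\nu^*\in\mathcal S$ w.h.p. □

**Tilting the tangent.** Define
$$\lambda^v(u):=z^*+\nu^*u+v(u-s^*),\qquad R(v):=R_{w^*}(\lambda^v),$$
$$v_k:=\tau^{1/5}(\log n)^{-5}(\log\log n)^{-k},\qquad\eta_n:=\tau^{3/5}(\log n)^{-5}.$$
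Note that $z^*=\Psi(w^*)$ and $R(v)=O(\tau^{1/2})$. Let $|v|\le v_0$, $w\in\mathcal W_r$ and $y:=|w-w^*|$. By (6), (7), (15) and (16),
$$X_w(\lambda^v-R(v)-\eta_n)\le-y^{3/2}(\log n)^{-5}+(v_0+C\tau^{1/2})y-\eta_n+C\tau^{3/4}.$$
The first two terms sum to at most $(4/27+o(1))\eta_n$. Hence $\lambda^v-R(v)-\eta_n\in\mathcal A$ by Lemma 3(i). On the other hand, with $\hat v:=\hat\nu_+-\nu^*=O(\tau^{1/2})$,
$$X_{w^*}(\lambda^{\hat v}-R(0)+\eta_n)\ge\eta_n-C\tau^{3/4},$$
so this line, whose slope is $\hat\nu_+$, does not belong to $\mathcal A$.

Fix $k$, and combine the two lines in $\mathcal A$ for $v=\pm v_k$ with weights $\frac12\pm\hat v/(2v_k)$. The result lies below $\hat U$ and has slope $\hat\nu_+$, so its intercept is at most $\hat z$. By (6), $\hat v\,(R(v_k)-R(-v_k))/v_k=o(\eta_n)$. Therefore
$$\Delta_+\ge S_k-3\eta_n,\qquad S_k:=R(0)-\tfrac12\big(R(v_k)+R(-v_k)\big).\tag{17}$$

**The conditional law of $S_k$.** Condition on $(\boldsymbol\xi,W)$. This fixes $w^*$ and the lines $\lambda^v$, and the observations remain independent. With $\mu_i:=2F(\epsilon(G-q_n)(u_i))-1$,
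$$\mathbb E\big(\underline{\rm sign}(G(u_i)-y_i)+\xi_i\,\big|\,\xi_i\big)=\mu_i+\xi_i|\mu_i|.\tag{18}$$
For $G=\lambda^v$, the sequence $\psi_{w^*}(u_i)|\mu_i|$ has total variation $O(\epsilon)$, and w.h.p. the partial sums of the $\xi_i$ over $J$ are $O(M)$. So the conditional means of $R(v)$ and $S_k$ are $O(\tau)$. Explicitly,
$$S_k=\frac1{Mh^*}\sum_i\psi_{w^*}(u_i)\,\iota_{ik},$$
where $\iota_{ik}$ equals $1$ if $y_i-\lambda^0(u_i)\in[-v_k|u_i-s^*|,0)$, equals $-1$ if this residual lies in $[0,v_k|u_i-s^*|)$, and vanishes otherwise.

Each $\iota_{ik}$ is nonzero with conditional probability $O(\epsilon v_k)$. W.h.p. at least $N/5$ indices satisfy $\xi_i=1$ and $\frac14\le|u_i-s^*|\le\frac12$. For these, $(\lambda^0-q_n)(u_i)>1/2$, so both values $\pm1$ have conditional probability of order $\epsilon v_k$. Thus
$$\mathrm{Var}(S_k)\asymp v_k/M,\qquad|\mathrm{Cov}(S_k,S_l)|\le C\min(v_k,v_l)/M .$$
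Since $Mv_k\to\infty$, Lindeberg's theorem shows that for fixed $m$ the standardized variables $S_1,\dots,S_m$ are asymptotically independent and standard Gaussian. Their standard deviations are of order $\tau^{3/5}(\log n)^{-3}(\log\log n)^{-k/2}$. As $m$ is arbitrary, (17) yields $\Delta_+\ge\tau^{3/5}(\log n)^{-7/2}$ w.h.p. Now (14) completes the proof of Theorem 1. □

### Proof of Theorem 2

Lemma 3 shows that $\mathcal C\neq\emptyset$ w.h.p. We look for a short window at which $f$ is nearly rejected, an analogue of the fast points of Orey and Taylor [11].

Choose $n^{1/5-o(1)}$ points $t_k\in[t',t'']$ with spacing $n^{-1/5}(\log n)^3$, each with its own local coordinates. Critical windows belonging to different points have disjoint supports. Lemma 2 holds for all $t_k$ simultaneously, since they can be included in its union bound.

Fix a small $\omega>0$ and let $w_*:=(1.05,\omega)$. Let $D_*$ be the multiple of $\psi_{w_*}$ with $K_{w_*}(D_*)=(1-\omega)\theta$. Then $\int D_*=O(\omega^{1/2})$. Let $\mathbb Q_k$ have density $\prod_i(1+c_i\xi_i)$ with respect to $\mathbb P$, where $c_i:=2p\epsilon D_*(u_i)$ in the coordinates at $t_k$. Since $\sum c_i^2\sim(1-\omega)^2\gamma^2$, the logarithm of this density is $((1-\omega)^2/5+o_p(1))\log n$ under $\mathbb Q_k$.

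The observations are independent under $\mathbb Q_k$. By (18), the proof of (3) applies with $K_w(D-D_*)$ in place of $K_w(D)$. Let $E_k$ be the event that this version of (3) holds with error at most $\omega$ for both brackets $q_n\pm n^{-1/20}$ of $q^\circ$. Then $\min_k\mathbb Q_k(E_k)\to1$, whence
$$\min_k\mathbb P(E_k)\ge n^{-(1-\omega)^2/5-o(1)} .$$
The events $E_k$ are independent, so w.h.p. one of them occurs. We work in its coordinates.

Since $D_*\ge0$, the extension of $\lambda_0-2\omega$ constructed in Lemma 3(i) passes the upper test if $\omega$ is small. Thus $\hat U(0)\ge1-2\omega$. The arguments leading to (4) and (5) also give $\hat U\le q+1+O(\omega^{1/2})$ on $[-2,2]$. All constants here are absolute.

Let $g\in\mathcal C$ satisfy $g(0)\ge1-\eta$ with $0<\eta<1$. By convexity and $g\le\hat U$, it is uniformly bounded and Lipschitz on $[-\frac32,\frac32]$, so the modified relation (3) applies to it there. The lower test at $w_*$ and the upper test at $(0,h_0)$ give
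$$g(1.05)\ge1.05^2-O(\omega^{1/2}),\qquad h_0^{-1}\int\psi_{0,h_0}\,g\le1+O(\omega^{1/2}).$$
A supporting line $\lambda$ of $g$ at zero lies below $\hat U$, so its slope is $O((\eta+\omega^{1/2})^{1/2})$. For small $\eta$ and $\omega$, it follows that $g-\lambda\ge0.1$ at $1.05$, and by convexity on all of $[1.05,h_0]$. Consequently
$$\frac{(h_0-1.05)^2}{20h_0^2}\le h_0^{-1}\int\psi_{0,h_0}(g-\lambda)\le\eta+O(\omega^{1/2}).$$
This is impossible for small $\eta$ and $\omega$. Taking also $\omega\le\eta/4$, we get $\hat U(0)-\tilde U(0)\ge\eta/2$. In the original coordinates this is at least $c\rho_n^{2/5}$. □

## 5. Numerical constants and remarks

Steps I and II also give the width of the exact band. Under (A1–A3),
$$\left.\begin{array}{c}\tilde U(t)-f(t)\\ f(t)-\tilde L(t)\end{array}\right\}=(1+o_p(1))\,f''(t)^{1/5}\Big(\frac{\rho_n}{4p^2}\Big)^{2/5}\cdot\begin{cases}c_U,\\(r^2-1)c_U,\end{cases}$$
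where $c_U=\frac12(16/(15\theta^2))^{2/5}\approx0.591$ and $(r^2-1)c_U\approx0.991$. The optimal constants in the white noise model with noise level $1/(2p)$ are $0.588$ and $0.891$; see [4, Section 4.5]. By Theorem 1, none of the difference is caused by the two-step construction.

We do not claim that $\check L(t)$ itself is exact. The decisive upper and lower windows overlap slightly, since $r-h_0\approx0.540<h_1\approx0.605$, and this is why our proof needs the search of Section 3.2. The degree of the polynomial bounding its running time has not been optimized, so $\check L$ is the bound to use in practice. The worst-case complexity of $(\tilde L,\tilde U)$, and the loss on intervals where $f$ is linear, remain open.
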